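# Does the Rank of the Noise Constrain Stochastic Gradient Descent? Two Samples Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the diffusion model of stochastic gradient descent (SGD) with $N$ samples and $d$ parameters, the diffusion matrix is built from gradients and has rank at most $N-1$. This degeneracy separates SGD from Langevin dynamics, and it is the main obstacle in the analysis of the associated Fokker–Planck equation. We ask which behaviours it rules out when the total loss $L$ is fixed.

Up to an arbitrarily small error, it rules out none. For $d\ge2$, every diffusion with drift $-\nabla L$ and bounded Lipschitz noise is a limit of SGD diffusions with *two* samples, whose losses both tend to $L$ and whose noise is asymptotically no larger than that of the limit. For elliptic limits, mean exit times and steady states converge too. For $d\ge3$ we determine all limits of SGD: they are the perturbations of the gradient flow by an arbitrary continuous local martingale, and again two samples suffice. Finally, we characterize the limits of steady states by an inequality against convex functions. The proofs use homogenization on three scales, an embedding of martingale trees in parameter space, and duality.

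**Keywords:** stochastic gradient descent, degenerate diffusion, homogenization, mean exit time, steady states, convex order.

**MSC2020.** Pri: 35Q68, 35B27, 60J60. Sec: 68T07, 35K65, 60G44.

## 1 Introduction

Training a model on $N$ samples amounts to minimizing an average $L=\frac1N\sum_{i=1}^NL_i$ of losses $L_i:\mathbb R^d\to\mathbb R$. At each step, SGD moves the parameters along the gradient of a randomly chosen batch of these losses. Following Li, Tai and E [14], one models the iteration by

$$dX_t=-\nabla L(X_t)\,dt+\sqrt{2\varepsilon^2Q(X_t)}\,dW_t, \tag{1}$$

where $2\varepsilon^2$ is the ratio of learning rate to batch size and

$$Q=\frac1N\sum_{i=1}^N\nabla(L_i-L)\otimes\nabla(L_i-L). \tag{2}$$

Barbieri, Bonforte and Ibarrondo [2] studied concentration, mean exit times and steady states for the Fokker–Planck equation of (1). Their central difficulty is that $\operatorname{rank}Q\le N-1$, which in overparametrized models is much smaller than $d$. They bound exit times using a single nondegenerate direction. To apply the elliptic theory, they introduce a Noisy SGD with an additional Gaussian term.

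We study the converse problem. We fix $L$, let its decomposition into sample losses vary, and ask which processes and steady states can occur. Section 2 treats Markov limits, Section 3 treats limits with memory, and Section 4 treats steady states. Section 5 lists some open questions.

### 1.1 Main results

Throughout, $d\ge2$, $L\in C^\infty(\mathbb R^d)$, $\nabla L$ is Lipschitz, and there are $\alpha,R_0>0$ such that

$$x\cdot\nabla L(x)\ge\alpha|x|^2\qquad\text{for }|x|\ge R_0. \tag{3}$$

A matrix field $Q$ is *admissible* if $Q=\Sigma\Sigma^T$ for a bounded Lipschitz field $\Sigma$ of possibly rectangular matrices. The *$Q$-diffusion* is the process with generator

$$\mathcal A_Q\varphi=\varepsilon^2\,Q:D^2\varphi-\nabla L\cdot\nabla\varphi .$$

A *steady state* is a probability measure $\rho$ with $\int\mathcal A_Q\varphi\,d\rho=0$ for all $\varphi\in C_c^\infty$.

A *data set* for $L$ is a family of smooth functions $L_1,\dots,L_N$ with average $L$, such that each $\nabla(L_i-L)$ is bounded and Lipschitz. Its *SGD diffusion* is the $Q$-diffusion with $Q$ given by (2). For $N=2$ we have $L_{1,2}=L\pm g$, and the process is driven by a scalar Brownian motion:

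$$dX_t=-\nabla L(X_t)\,dt+\sqrt2\,\varepsilon\,\nabla g(X_t)\,dW_t. \tag{4}$$

We call $(g_n)$ a *vanishing sequence* if each $L\pm g_n$ is a data set and $|g_n(x)|\le(1+|x|)/n$. We write $X^n$ for the solution of (4) with $g=g_n$.

**Q1: Which diffusions can SGD reproduce with two samples?**

**Theorem 1.1 (Universality of two samples).** *Let $Q$ be admissible. There is a vanishing sequence, depending only on $Q$, such that*

$$0<|\nabla g_n(x)|\le\sqrt{\operatorname{tr}Q(x)}+\tfrac1n\qquad\forall x\in\mathbb R^d,$$

*and such that the following holds for every $L$ and $\varepsilon>0$, with $X$ the $Q$-diffusion.*

*i) If $X_0^n\to X_0$ in law, then $X^n\to X$ in law in $C([0,\infty);\mathbb R^d)$.*

*If moreover $Q$ is uniformly elliptic, with steady state $\rho_\infty$, then:*

*ii) For every bounded smooth domain $\Omega$, the mean exit time of $X^n$ from $\Omega$ converges to that of $X$, uniformly in the starting point.*

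*iii) Every sequence of steady states of the $X^n$ converges to $\rho_\infty$ in $W_2$. For a common initial law with finite fourth moment,*

$$\sup_{t\ge0}W_2\big(\operatorname{Law}X_t^n,\operatorname{Law}X_t\big)\to0 .$$

Thus Langevin dynamics and the Noisy SGD diffusion of [2] are approximated, for all times, by SGD on two almost identical samples. The size of the noise is optimal, since a bound $|\nabla g_n|^2\le s$ passes to the limit as $\operatorname{tr}Q\le s$.

Every SGD diffusion is Markovian and homogeneous in time. One may expect its limits to inherit some of this structure.

**Q2: Which processes are limits of SGD?**

**Theorem 1.2 (All limits of SGD).** *Let $d\ge3$, and assume that the critical set of $L$ has Lebesgue measure zero. For a continuous process $X$ in $\mathbb R^d$, the following are equivalent.*

*a) $X$ is a limit in law of SGD diffusions for $L$, with arbitrary data sets, values of $\varepsilon$ and initial laws.*

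*b) $X_t-X_0+\int_0^t\nabla L(X_s)\,ds$ is a local martingale in the filtration of $X$.*

*c) For every $\varepsilon>0$ there are a vanishing sequence and initial laws such that $X^n\to X$ in law.*

The assumption on the critical set holds for analytic losses and for Morse losses. Condition b) includes simulated annealing with any continuous cooling schedule, as well as noise that depends on the whole past. All these processes are limits of SGD with two samples and a constant learning rate.

**Q3: Which distributions can be steady states of SGD?**

**Theorem 1.3 (All limits of steady states).** *For $\rho\in\mathcal P_1(\mathbb R^d)$, the following are equivalent.*

*a) $\rho$ is a $W_1$-limit of steady states of SGD diffusions for $L$, with arbitrary data sets and values of $\varepsilon$.*

*b) For every smooth, convex, Lipschitz function $\varphi$,*

$$\int\nabla L\cdot\nabla\varphi\,d\rho\ge0. \tag{5}$$

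*c) For every $\varepsilon>0$ there is a vanishing sequence such that every sequence of steady states of the $X^n$ converges to $\rho$ in $W_1$.*

*If $W_1$ convergence is replaced by weak convergence, then c) holds for every probability measure $\rho$.*

For example, (5) holds for the Dirac mass at any critical point of $L$, including a local maximum. If $L=|x|^2/2$, it says exactly that $\rho$ is centered, because $x\cdot\nabla\varphi(x)\ge x\cdot\nabla\varphi(0)$ for convex $\varphi$.

The functions $g_n$ that we construct have large second derivatives. The next result shows that some curvature of the sample losses is needed to hide the rank.

**Proposition 1.4.** *Let $L=\frac\lambda2|x|^2$. Consider a data set for which $f_i=L_i-L$ satisfy*

$$\frac1N\sum_i|\nabla f_i(x)-\nabla f_i(y)|^2\le\Lambda^2|x-y|^2 .$$

*Let $k_1\ge\dots\ge k_d$ be the eigenvalues of the covariance of a steady state. Then*

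$$\sum_{j\ge N}k_j\le\frac{\varepsilon^2\Lambda^2}{\lambda}\sum_{j\ge1}k_j .$$

**Remark 1.** By (3), adding one constant makes all the losses $L\pm g_n$ nonnegative. Any number $N\ge2$ of samples can replace two: take $L_i=L+c_ig$ with $\sum c_i=0$ and $\sum c_i^2=N$. In Theorems 1.2 and 1.3 we do not claim that $\nabla g_n$ is bounded uniformly in $n$.

**Remark 2.** The theorems concern the diffusion model. The algorithm with batch size one, learning rate $\eta$ and losses $L\pm\varepsilon\sqrt{2/\eta}\,g$ is the weak Euler scheme for (4), and converges to it as $\eta\to0$ [21, Section 11.2]. Hence every process in Theorem 1.2 is also a limit of the interpolated algorithm with two samples. In that statement the sample losses are no longer close to $L$.

**Notation.** We write $A:B=\operatorname{tr}(AB^T)$. The Wasserstein distance of order $p$ is $W_p$, and $\mathcal P_1$ is the set of probability measures with finite first moment. The letters $c,C$ denote positive constants that may change from line to line.

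### 1.2 Related work on the noise of SGD and on realization problems

The matrix (2) is the pullback of a Euclidean metric by a map into $\mathbb R^{N-1}$. By Nash's embedding theorem [18], every smooth positive definite $Q$ therefore has this form on a ball, with $N$ of order $d^2$. Exact realization of such a $Q$ always requires $N>d$, so it says nothing about the overparametrized regime. From [17] we borrow the idea of decomposing a matrix field into rank-one pieces and producing each piece by an oscillation.

Kong and Tao [13] showed that gradient descent on a multiscale loss, with a step too large to resolve the small scale, can have statistics close to a Gibbs law. Their mechanism is chaos of the discrete map. Here $L$ has no small scale, and the oscillations cancel between the two samples. Ziyin, Li, Simon and Ueda [22] gave examples in which SGD converges to a local maximum. Theorem 1.3 describes, for the diffusion model and each loss, the whole range of such effects on steady states.

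The averaging formula of Lemma 2.2 is classical [3], and we prove it with perturbed test functions [8]. Degenerate periodic operators can have nondegenerate homogenized limits; see Hairer and Pardoux [11]. The point of Theorem 1.1 is to reach every limit with a single gradient field, whose potential tends to zero and whose length is optimal.

Martingale diffusions with prescribed marginals are constructed in [6, 19]. In particular, [19] contains a planar martingale with rank-one noise and Brownian marginals, whose path law is not Brownian. In dimension one, Lowther [15] showed that the strong Markov property survives limits of martingale diffusions. Theorem 1.2 gives the opposite behaviour for $d\ge3$. Its proof uses binary splitting martingales, as in Dubins [5], and a tightness principle of Aldous [1].

For $L=|x|^2/2$, a diffusion matrix that makes $\rho$ stationary is a multiple of a positive Stein kernel. Fathi [9] constructed such kernels for centered measures under regularity assumptions; see also [10]. Condition (5) is an infinitesimal form of the convex order in Strassen's theorem [20], whose relation with the double divergence is developed in [4].

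We know of no earlier universality result for SGD with a number of samples independent of $d$, and of no earlier description of all its limits.

## 2 Analysis of Markov limits

Let $g$ be a fine zigzag with slopes $\pm t$ in a direction $\nu$. Then $g$ is small, and $\nabla g\otimes\nabla g=t^2\nu\otimes\nu$ except near the ridges. However, the noise cannot cross a ridge, because $\nu\cdot\nabla g$ vanishes there. We will open the ridges with a small tilt and a much finer ripple, and then alternate zigzags of different directions in layers.

### 2.1 Lamination

**Definition 2.1.** Let $A,B$ be matrix fields and let $\mathcal F\subset C_c^\infty$ be finite. We say that $B$ *simulates* $A$ on $\mathcal F$ with error $\theta$ if each $\varphi\in\mathcal F$ has a correction $\tilde\varphi\in C_c^\infty$, supported in $\operatorname{supp}\varphi$, with

$$\|\tilde\varphi-\varphi\|_{C^1}+\|B:D^2\tilde\varphi-A:D^2\varphi\|_\infty\le\theta .$$

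Simulations compose. If in addition $B'$ simulates $B$ with error $\theta'$ on the set of corrections, then $B'$ simulates $A$ on $\mathcal F$ with error $\theta+\theta'$.

Let $\nu$ be a unit vector. For a $2\pi$-periodic family $A(z)\ge0$ with $a(z)=\nu\cdot A(z)\nu>0$, put

$$[A]_\nu=\Big(\int_0^{2\pi}\frac{dz}{a(z)}\Big)^{-1}\int_0^{2\pi}\frac{A(z)}{a(z)}\,dz .$$

This is an average of $A$ against a strictly positive density.

**Lemma 2.2.** *Let $S_1,\dots,S_m$ be disjoint closed sets and $\nu_1,\dots,\nu_m$ unit vectors. Let $A_0(x)$ and $A_k(x,z)$ be smooth nonnegative matrix fields, $2\pi$-periodic in $z$, such that $\nu_k\cdot A_k\nu_k>0$ for $x\in S_k$ and $A_k=A_0$ for $x\notin S_k$. Suppose that, locally uniformly as $h\to0$,*

$$A^h(x)=A_k(x,\nu_k\cdot x/h)+O(h)\ \text{ on }S_k,\qquad A^h=A_0+O(h)\ \text{ elsewhere}.$$

*Let $\bar A=[A_k]_{\nu_k}$ on $S_k$ and $\bar A=A_0$ elsewhere. Then $A^h$ simulates $\bar A$ on every finite $\mathcal F$ with error $O(h)$.*

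*Proof.* Write $a_k=\nu_k\cdot A_k\nu_k$. For $x$ in a neighbourhood of $S_k$, the equation

$$\partial_z^2\chi_k=\big([A_k]_{\nu_k}-A_k\big)/a_k$$

has a right-hand side of zero mean. It therefore has a smooth periodic solution of zero mean. This solution vanishes for $x\notin S_k$, so it extends smoothly by zero. Set

$$\tilde\varphi=\varphi+h^2\sum_k\chi_k(x,\nu_k\cdot x/h):D^2\varphi .$$

Then $\|\tilde\varphi-\varphi\|_{C^1}=O(h)$, and $\tilde\varphi=\varphi$ outside the sets $S_k$. On $S_k$,

$$D^2\tilde\varphi=D^2\varphi+(\partial_z^2\chi_k:D^2\varphi)\,\nu_k\otimes\nu_k+O(h).$$

Hence $A^h:D^2\tilde\varphi=(A_k+a_k\partial_z^2\chi_k):D^2\varphi+O(h)=\bar A:D^2\varphi+O(h)$. ∎

### 2.2 Construction of the two samples

**Proposition 2.3.** *Let $Q\ge0$ be continuous, $\mathcal F\subset C_c^\infty$ finite and $\theta>0$. There are $\gamma\in(0,\theta]$ and $g\in\gamma x_1+C_c^\infty$ such that*

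$$|g-\gamma x_1|\le\theta,\qquad0<|\nabla g|\le\sqrt{\operatorname{tr}Q}+\theta,$$

*and $\nabla g\otimes\nabla g$ simulates $Q$ on $\mathcal F$ with error $\theta$.*

*Proof.* Fix $\zeta\in C_c^\infty$ with $0\le\zeta\le1$ and $\zeta=1$ on the supports of the functions in $\mathcal F$. Let $\gamma\in(0,1)$ be small. In this proof, $C$ depends only on $Q$, $\zeta$ and $\mathcal F$.

**Step 1.** *The directions.* Choose a smooth positive definite field $Q'$ such that, on $\operatorname{supp}\zeta$,

$$|Q'-Q|\le\gamma,\qquad q:=\sqrt{\operatorname{tr}Q'}\le\sqrt{\operatorname{tr}Q}+\gamma .$$

Since $d\ge2$, every nonnegative matrix of trace one is a limit of convex combinations of matrices $\nu\otimes\nu$ with $|\nu|=1$ and $0<\nu\cdot e_1<1$. Take a fine smooth partition of unity on the compact set of nonnegative matrices of trace one, and compose it with $Q'/q^2$. This gives such vectors $\nu_1,\dots,\nu_m$ and smooth weights $p_k(x)\ge0$ with $\sum p_k=1$ and

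$$\Big|q^2\sum_kp_k\,\nu_k\otimes\nu_k-Q\Big|\le C\gamma\qquad\text{on }\operatorname{supp}\zeta. \tag{6}$$

After mixing slightly with the uniform weights, we may assume $p_k>0$.

**Step 2.** *The ripple.* The line $\ell_k=\gamma e_1+\mathbb R\nu_k$ avoids the origin. It contains exactly one point $\xi^k$ orthogonal to $\nu_k$, and the first coordinate of this point is

$$\xi^k_1=\gamma\big(1-(\nu_k\cdot e_1)^2\big)\in(0,\gamma).$$

Choose $\psi\in C_c^\infty((0,\gamma))$, extended by zero, with $0\le\psi(s)\le s/2$ for $s>0$ and $\psi(\xi_1^k)>0$ for all $k$. For $\xi\in\mathbb R^d$ define

$$\xi(z)=\xi+\psi(\xi_1)\cos z\;e_1,\qquad H(\xi)=\begin{cases}[\xi(z)\otimes\xi(z)]_{e_1},&\xi_1>0,\\ \xi\otimes\xi,&\xi_1\notin\operatorname{supp}\psi.\end{cases}$$

The two definitions agree where both apply, so $H$ is smooth. It satisfies

$$|H(\xi)-\xi\otimes\xi|\le2\gamma|\xi|+\gamma^2,\qquad H(\gamma e_1)=H_0:=\gamma^2e_1\otimes e_1 .$$

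Its key property is

$$\nu_k\cdot H(\xi)\nu_k>0\qquad\forall\xi\in\ell_k. \tag{7}$$

Indeed, if $\xi\ne\xi^k$ then $\xi(\pi/2)\cdot\nu_k=\xi\cdot\nu_k\ne0$. If $\xi=\xi^k$ then $\xi(0)\cdot\nu_k=\psi(\xi_1^k)\,e_1\cdot\nu_k\neq0$.

**Step 3.** *The zigzag.* Let $Z$ be smooth and $2\pi$-periodic, with $|Z'|\le1$ everywhere and $|Z'|=1$ outside a set of small measure. By (7) we may define the smooth function

$$H_k(t)=\big[H(\gamma e_1+tZ'(z)\nu_k)\big]_{\nu_k},\qquad0\le t\le\max(q\zeta).$$

Where $|Z'|=1$, the matrix being averaged is within $C\gamma$ of $t^2\nu_k\otimes\nu_k$. By (7) and compactness, the averaging density is bounded independently of $Z$ and $t$. We can therefore fix $Z$ so that

$$|H_k(t)-t^2\nu_k\otimes\nu_k|\le C\gamma. \tag{8}$$

Moreover $H_k(0)=H_0$. We also have $e_1\cdot H_k(t)e_1>0$, because the matrix being averaged equals $H_0$ at a zero of $Z'$.

**Step 4.** *The layers.* Divide $[0,2\pi]$ into consecutive intervals with left endpoints $z_k(x)$ and lengths $\lambda_k(x)$ proportional to $p_k\;e_1\cdot H_k(q\zeta)e_1$. For $\omega\in C_c^\infty((0,1))$ with $0\le\omega\le1$, put

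$$t_k(x,z)=q\zeta\;\omega\Big(\frac{z-z_k}{\lambda_k}\Big),\qquad A(x,z)=H_0+\sum_k\big(H_k(t_k(x,z))-H_0\big),$$

extended periodically in $z$. The $t_k$ have disjoint supports. Hence $e_1\cdot Ae_1$ lies between two positive constants independent of $\omega$.

By the choice of $\lambda_k$, the average $[A]_{e_1}$ tends uniformly to $\sum_kp_kH_k(q\zeta)$ as $\omega$ increases to $1$ on $(0,1)$. Using (6) and (8), we fix $\omega$ so that

$$\big|[A]_{e_1}-Q\big|\le C\gamma\qquad\text{on }\{\zeta=1\}. \tag{9}$$

**Step 5.** *The three scales.* We apply Lemma 2.2 three times, each time to the corrections produced by the previous application.

First, by (9) and the lemma with $S_1=\mathbb R^d$, we can fix $h_1$ so that $B(x)=A(x,x_1/h_1)$ simulates $Q$ on $\mathcal F$ with error $C\gamma$. The functions $T_k(x)=t_k(x,x_1/h_1)$ have disjoint compact supports $S_k$. We have $B=H_k(T_k)$ on $S_k$ and $B=H_0$ elsewhere.

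Second, let

$$G(x)=\gamma x_1+h_2\sum_kT_k(x)\,Z(\nu_k\cdot x/h_2).$$

On $S_k$ we have $\nabla G=\gamma e_1+T_kZ'(\nu_k\cdot x/h_2)\nu_k+O(h_2)$, and elsewhere $\nabla G=\gamma e_1$. By (7), the lemma applies with $A_k(x,z)=H(\gamma e_1+T_k(x)Z'(z)\nu_k)$ and $A_0=H_0$. So we can fix $h_2$ such that $H(\nabla G)$ simulates $B$ with error $\gamma$. Since the lines $\ell_k$ avoid the origin, we may also require $0<|\nabla G|\le q\zeta+2\gamma$ and $|G-\gamma x_1|\le\gamma$.

Third, let

$$g(x)=G(x)+h_3\,\psi(\partial_1G(x))\sin(x_1/h_3).$$

The added term has compact support because $\psi(\gamma)=0$. We have $\nabla g=\xi(x_1/h_3)+O(h_3)$ with $\xi=\nabla G(x)$. The lemma applies with the single set $\{\partial_1G\in\operatorname{supp}\psi\}$, the direction $e_1$ and $A_0=\nabla G\otimes\nabla G$, since $\xi(z)\cdot e_1\ge\xi_1/2>0$ on that set. For small $h_3$, the field $\nabla g\otimes\nabla g$ therefore simulates $H(\nabla G)$ with error $\gamma$. Also $0<|\nabla g|\le q\zeta+4\gamma$ and $|g-G|\le\gamma$.

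Composing the three simulations gives a total error $C\gamma$. It remains to choose $\gamma$ small. ∎

### 2.3 Convergence: proof of Theorem 1.1

We recall three standard facts for admissible $Q$.

- The martingale problem for $\mathcal A_Q$ on $C_c^\infty$ is well posed [21]. The steady states are exactly the invariant laws [7, Theorem 4.9.17].
- By (3), $\mathcal A_Q|x|^4\le C-c|x|^4$, with constants depending only on $L$, $\varepsilon$ and $\sup\operatorname{tr}Q$. Hence steady states exist and have fourth moment at most $C$, and $\mathbb E|X_t|^4\le\mathbb E|X_0|^4+C$.
- If $Q$ is uniformly elliptic, its steady state is unique. Its semigroup satisfies $\|\mu P_t-\rho_\infty\|_{TV}\le Ce^{-ct}\int(1+|x|^4)\,d\mu$ [16, Theorem 6.1].

Choose $\varphi_1,\varphi_2,\ldots\in C_c^\infty$ so that every function in $C_c^2$ is a $C^2$-limit of some of them, with supports in a common compact set. Let $g_n$ be given by Proposition 2.3 with $\mathcal F=\{\varphi_1,\dots,\varphi_n\}$ and $\theta=1/n$. This is a vanishing sequence with the required gradient bound.

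Let $\mathcal A_n$ and $P^n_t$ be the generator and the semigroup of $X^n$. For each $j$, the corrections $\varphi_{j,n}$ satisfy

$$\varphi_{j,n}\to\varphi_j,\qquad\mathcal A_n\varphi_{j,n}\to\mathcal A_Q\varphi_j\qquad\text{uniformly on }\mathbb R^d. \tag{10}$$

*Proof of i).* The laws of $X^n$ are tight, because the noise is uniformly bounded and the drift has linear growth. By (10), every limit solves the martingale problem for $\mathcal A_Q$ on the $\varphi_j$, hence on $C_c^\infty$. Uniqueness identifies the limit.

*Proof of ii).* By Schauder theory, the mean exit time $u$ of $X$ solves $-\mathcal A_Qu=1$ in $\Omega$, vanishes on $\partial\Omega$, and extends to a function in $C_c^2$. Fix $\theta\in(0,1)$. By (10), for large $n$ there is a smooth $v_n$ with $|v_n-u|\le\theta$ and $|\mathcal A_nv_n+1|\le\theta$ on $\overline\Omega$. Dynkin's formula shows first that the exit time $\tau_n$ of $X^n$ is integrable, and then that

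$$\frac{u(x)-2\theta}{1+\theta}\le\mathbb E_x\tau_n\le\frac{u(x)+2\theta}{1-\theta}.$$

*Proof of iii).* Let $\mu_n$ have bounded fourth moments, and let $t_n\to\infty$. For fixed $T$, the laws $\mu_nP^n_{t_n-T}$ also have bounded fourth moments. By i), each limit point of $\mu_nP^n_{t_n}$ has the form $\mu P_T$, where the fourth moment of $\mu$ is bounded independently of $T$. It is therefore within $Ce^{-cT}$ of $\rho_\infty$ for every $T$. Hence $\mu_nP^n_{t_n}\to\rho_\infty$ weakly, and in $W_2$ by the moment bound.

Taking steady states for $\mu_n$ proves the first claim. Taking the common initial law proves the second claim along times tending to infinity. Along bounded times it follows from i) and the moment bound. ∎

## 3 Analysis of limits with memory

In this section $d\ge3$ and the critical set of $L$ is null. We write $b=-\nabla L$, and $\Phi_t$ for the flow of $b$.

We approximate the given martingale by one with finitely many histories. The resulting process moves on a tree made of flow lines and segments. In dimension at least three, a small perturbation makes the branches disjoint. The position then determines the history, so a time-homogeneous diffusion can follow the tree.

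### 3.1 Trees in general position

Fix $\tau>0$ and an integer $J$. A *tree* has finitely many roots, which form generation $0$ and are chosen with given positive probabilities. Each node $a$ of generation less than $J$ has two children $a\pm$, chosen with probabilities $\pi_{a\pm}\in(0,1)$. Each node has a position $y_a\in\mathbb R^d$. We put $q_a=\Phi_{-\tau}(y_a)$ and $p_a=\Phi_\tau(y_a)$, and require

$$p_a=\pi_{a+}q_{a+}+\pi_{a-}q_{a-}. \tag{11}$$

The positions of the leaves can be chosen freely, and by (11) they determine all the others continuously.

At time $2k\tau$, the *tree process* is at $y_a$ for a node $a$ of generation $k$. It follows the flow to $p_a$, jumps to $q_{a\pm}$ with probability $\pi_{a\pm}$, and follows the flow to $y_{a\pm}$.

The *pieces* of the tree are the arcs $A_a=\Phi_{[-\tau,\tau]}(y_a)$ and the segments $S_a=[q_{a-},q_{a+}]$. The tree is *embedded* if:

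- the pieces are nondegenerate and pairwise disjoint, except that $S_a$ meets $A_a$ at the single point $p_a$ and meets $A_{a\pm}$ at the single point $q_{a\pm}$;
- at these three points, $b$ is nonzero and not parallel to $S_a$.

**Lemma 3.1.** *For almost every position of the leaves, the tree is embedded.*

*Proof.* Choose the leaves independently, each with a density. By (11), each $y_a$ has a density, even conditionally on the subtree of one of its children. The pairs $(q_{a+},q_{a-})$ and $(p_a,q_{a+})$ have joint densities. Since $b\ne0$ almost everywhere, the pieces are almost surely nondegenerate and the second condition holds.

Let $\Gamma$ be a fixed finite union of smooth compact arcs, and $q$ a fixed point. The following sets are contained in smooth images of two-dimensional sets, so they are null:

(A) the set of $y$ such that $\Phi_{[-\tau,\tau]}(y)$ meets $\Gamma$;

(B) the set of $q'\neq q$ such that the line through $q$ and $q'$ meets $\Gamma\setminus\{q\}$.

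Consequently, each piece almost surely avoids any such $\Gamma$ that is independent of it. Let $\Gamma_a$ be the union of the pieces of $a$ and of its descendants. Then $\Gamma_{a+}$ and $\Gamma_{a-}$ are disjoint, and so are the sets $\Gamma_a$ of different roots.

Now condition on the subtree of $a+$. By (A), $A_a$ avoids $\Gamma_{a+}$. By (B), $S_a$ meets $\Gamma_{a+}$ only at $q_{a+}$. By induction from the leaves, this point lies on no piece of $\Gamma_{a+}$ other than $A_{a+}$. The same holds for $a-$. Finally, conditioning on $p_a$ and using (B) gives $S_a\cap A_a=\{p_a\}$. ∎

### 3.2 A diffusion that performs one jump

Fix a node of an embedded tree that is not a leaf, and drop its label. Let $Y^\pm_t=\Phi_t(p)$ for $-\tau\le t<0$, and $Y_t^\pm=\Phi_t(q_\pm)$ for $0\le t\le\tau$. These paths avoid $S$ for $t\ne0$. The *cell* of the node is the union of $S$ and the two paths.

**Lemma 3.2.** *For every $\kappa\in(0,\tau)$ there are $\kappa'>0$ and a smooth vector field $\sigma$, supported within distance $\kappa$ of $S$, with the following property. Let $X$ solve*

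$$dX=b(X)\,dt+\sigma(X)\,dW\quad\text{on }[-\tau,\tau],\qquad|X_{-\tau}-\Phi_{-\tau}(p)|\le\kappa',$$

*with $W$ scalar. Then for each sign, with probability at least $\pi_\pm-\kappa$, the process stays within $\kappa$ of the cell and $|X_t-Y_t^\pm|\le\kappa$ for $\kappa\le|t|\le\tau$.*

*Proof.* Write $q_\pm=p\pm s_\pm v$ with $|v|=1$ and $s_\pm>0$, so that $\pi_\pm=s_\mp/(s_++s_-)$. We use coordinates $x=p+sv+w$ with $w\perp v$. Let $b^\perp$ be the component of $b$ orthogonal to $v$, and let $\ell=w\cdot b^\perp(p)$.

For small $\theta>0$, consider a thin cylinder with a notch,

$$D=\{-s_-<s<s_+,\ |w|<\theta^2\}\setminus\{|s|\le\theta,\ \ell\le0\}.$$

Take a smooth $\psi\ge0$ with $\{\psi>0\}=D$, and put $\sigma=K\psi v$. The coordinate $w$ has no noise: $\dot w=b^\perp(X)$. In particular $\dot\ell\ge c$ near $p$.

We choose first $\theta$, then $\delta\le\theta^3$, and then $K$ and $\kappa'$. The constants below do not depend on these parameters.

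**Step 1.** *Entry.* For small negative $t$, the point $\Phi_t(p)$ satisfies $\ell<0$ and $|s|\le C|w|$. For the remaining $t\in[-\tau,0)$ it is at a positive distance from $S$. Hence, for small $\theta$, it avoids $\overline D$ for all $t\in[-\tau,0)$. If $\kappa'$ is small, $X$ therefore follows the flow until time $-\delta$, and $|X_{-\delta}-p|\le C\delta$.

**Step 2.** *The jump.* Let $T_1$ be the minimum of $\theta^3$ and the first time after $-\delta$ at which $s$ leaves $(-s_-+\theta,s_+-\theta)$. On $[-\delta,T_1]$ we have $|w|\le C\theta^3\le\theta^2/2$. Let $U$ be the time spent in $\{|s|<2\theta,\ \ell<\delta\}$ during this interval, and let $V$ be the remaining time.

During the time $V$, the process lies in a compact subset of $D$, on which $\psi\ge\psi_0(\theta,\delta)>0$. The martingale part of $s$ is bounded up to $T_1$, so Itô's isometry gives $\mathbb EV\le C/(K\psi_0)^2$.

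The quantity $\min(\ell,\delta)$ starts above $-C\delta$. It increases at rate at least $c$ during $U$, and decreases at rate at most $C$ during $V$. Hence $cU\le C\delta+CV$.

Taking $\delta$ small and then $K$ large, we obtain $\mathbb E(U+V)\le\theta^4$, and so $\mathbb P(T_1=\theta^3)\le\theta$. Optional stopping gives $\mathbb E\,s(X_{T_1})=O(\theta^3)$. Therefore

$$\mathbb P\big(s(X_{T_1})=\pm(s_\pm-\theta)\big)=\pi_\pm+O(\theta).$$

**Step 3.** *Exit.* Condition on $s(X_{T_1})=s_+-\theta$; the other case is symmetric. Put $T_2=T_1+\theta$. There is no noise for $s\ge s_+$, so $s\le s_++C\theta$ on $[T_1,T_2]$. Thus the martingale part of $s$, started from zero at $T_1$, is at most $C\theta$ on this interval. By the maximal inequality for nonnegative martingales, it goes below $-\sqrt\theta$ with probability at most $C\sqrt\theta$.

Outside that event, $X$ stays within $C\sqrt\theta$ of $q_+$ on $[T_1,T_2]$. Consequently

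$$w(X_{T_2})=\theta\,b^\perp(q_+)+O(\theta^{3/2}).$$

Along the flow line from $X_{T_2}$, the quantity $w\cdot b^\perp(q_+)$ starts above $c\theta$ and increases for a fixed time $t_0>0$. During this time $|w|>\theta^2$. From then until time $\tau$, the flow line is within $C\sqrt\theta$ of a part of $Y^+$ that has positive distance from $S$. So the flow line avoids $\overline D$, and $X$ follows it up to time $\tau$.

All the errors are $O(\sqrt\theta)$, which proves the lemma. ∎

### 3.3 Proof of Theorem 1.2

Clearly c) implies a). To see that a) implies b), we use the following fact [12, Section IX.1]. If continuous local martingales converge in law jointly with adapted continuous processes, their limit is a local martingale in the filtration of the limiting pair.

Assume b), and put $M_t=X_t+\int_0^t\nabla L(X_s)\,ds$. Then $X=\Psi(M)$, where $\Psi$ is the solution map of this integral equation. By Gronwall's lemma, $\Psi$ is Lipschitz in the uniform norm on each interval $[0,T]$. By localization and a diagonal argument, we may fix $T$ and assume that $M$ is bounded.

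By Theorem 1.1 i), applied to $Q=\sigma\otimes\sigma/(2\varepsilon^2)$, it suffices to approximate $X$ by solutions of

$$d\hat X=b(\hat X)\,dt+\sigma(\hat X)\,dW,\qquad\sigma\in C_c^\infty(\mathbb R^d;\mathbb R^d). \tag{12}$$

**Step 1.** *From the martingale to a tree.* Fix $n$ and let $t_k=kT2^{-n}$. Choose increasing finite $\sigma$-fields $\mathcal G_k$, contained in the past of $M$ at time $t_k$, such that $M_{t_k}$ oscillates by at most $1/n$ on each atom of $\mathcal G_k$. Then

$$\big|\mathbb E[M_T\,|\,\mathcal G_k]-M_{t_k}\big|\le1/n .$$

Pass from each $\mathcal G_k$ to $\mathcal G_{k+1}$ in the same number of steps, splitting every atom into two atoms of positive probability at each step. Where there is nothing left to split, use an independent coin. The conditional expectations of $M_T$ form a binary martingale, say with $J$ steps.

Put $2\tau=T/J$, and let $M'$ be this martingale with its jumps placed at the odd multiples of $\tau$. Then $\Psi(M')$ is a tree process. By Lemma 3.1, an arbitrarily small displacement of its leaves makes the tree embedded. The segments of the tree lie in a ball that is independent of $n$.

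**Step 2.** *From the tree to a diffusion.* Each cell has positive distance from the segments of the other nodes. Let $\kappa_J<\tau$ be less than half of all these distances. For $k=J-1,\dots,0$, apply Lemma 3.2 to the nodes of generation $k$ with $\kappa=\kappa_{k+1}$, and choose $\kappa_k\le\kappa_{k+1}$ below all the resulting $\kappa'$.

Let $\sigma$ be the sum of the fields so obtained. Let $\hat X^n$ solve (12), starting from the law of the roots. On the events of Lemma 3.2 the process meets the support of only one field at a time, so the lemma applies generation after generation.

By the Markov property, $\hat X^n$ follows each branch with a probability that tends to that of the branch as $\kappa_J\to0$. It does so up to an error $\kappa_J$, outside time windows of total length at most $2J\kappa_J$ in which it stays bounded.

Put $\hat M_t^n=\hat X_t^n+\int_0^t\nabla L(\hat X_s^n)\,ds$. Taking the displacement and $\kappa_J$ small, we can couple $\hat M^n$ and $M$ so that

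$$\mathbb P\Big(\max_k|\hat M^n_{t_k}-M_{t_k}|>2/n\Big)\le1/n. \tag{13}$$

**Step 3.** *Tightness.* The fields $\sigma$ are supported in a fixed ball. By (3), the processes $\hat X^n$ are uniformly bounded, and so are the martingales $\hat M^n$ on $[0,T]$. Fix a dyadic partition $(s_j)$ of $[0,T]$, and write $\Delta_j$ for increments over it. Doob's inequality and (13) give

$$\limsup_n\mathbb P\Big(\max_j\sup_{s_j\le t\le s_{j+1}}|\hat M^n_t-\hat M^n_{s_j}|>r\Big)\le r^{-4}\,\mathbb E\sum_j|\Delta_jM|^4 .$$

The sum is at most $\max_j|\Delta_jM|^2\cdot\sum_j|\Delta_jM|^2$. As the mesh tends to zero, the first factor tends to zero boundedly. The second is bounded in $L^2$ by Burkholder's inequality.

Hence $(\hat M^n)$ is tight, and (13) identifies its limit as $M$. Therefore $\hat X^n=\Psi(\hat M^n)\to X$ in law. ∎

## 4 Asymptotic behaviour: the set of steady states

By Theorem 1.1 iii), the main task is to approximate a given measure by steady states of uniformly elliptic equations. The stationary equation is linear in the pair $(\rho,Q\rho)$, so this can be done by duality.

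### 4.1 Duality method

Let $\mu$ be the probability density proportional to $e^{-L}$. Let $E$ be the vector space of pairs

$$(r,B)=t(\mu,\mu I)+(r_0,B_0),\qquad t\in\mathbb R,$$

where $r_0$ is a function and $B_0$ a symmetric matrix field, both in $C_c^\infty$. Define

$$\mathcal T(r,B)=\nabla\cdot(\nabla\cdot B+r\nabla L),$$

so that $\mathcal T(\mu,\mu I)=0$.

Let $\mathcal E$ be the set of probability densities $r>0$ for which there is a pointwise positive definite $B$ with $(r,B)\in E$ and $\mathcal T(r,B)=0$. This set is convex. Each $r\in\mathcal E$ is the steady state of $Q=B/(\varepsilon^2r)$. This matrix field is smooth, positive definite, and constant outside a compact set, so it is admissible and uniformly elliptic.

**Lemma 4.1.** *Let $F$ be Lipschitz, with $\int Fr\,dx\ge0$ for all $r\in\mathcal E$. Then there is a convex Lipschitz function $u$ such that*

$$\nabla L\cdot\nabla u\le F\qquad\text{a.e.} \tag{14}$$

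*If $F$ is bounded, then $u$ is constant.*

*Proof.* **Step 1.** *A positive functional.* Let $P\subset E$ be the cone of pairs with $r\ge0$ and $B\ge0$. The functional $(r,B)\mapsto\int Fr$ is nonnegative on $P\cap\ker\mathcal T$. To see this, add a small multiple of $(\mu,\mu I)$ and normalize. Moreover $E=P+\ker\mathcal T$, because adding a large multiple of $(\mu,\mu I)$ moves any pair into $P$.

Under these two conditions, M. Riesz's extension theorem extends the functional from $\ker\mathcal T$ to a linear functional on $E$ that is nonnegative on $P$. On compactly supported pairs, the extension is represented by a Radon measure $m\ge0$ and a matrix-valued Radon measure $\mathsf S\ge0$. Thus

$$\int Fr\,dx=\int r\,dm+\int B:d\mathsf S\qquad\text{if }r,B\in C_c^\infty\text{ and }\mathcal T(r,B)=0. \tag{15}$$

**Step 2.** *The convex function.* For $\phi\in C_c^\infty$, let $B$ be the symmetric part of $\partial_k\phi\,e_i\otimes e_j-\partial_j\phi\,e_i\otimes e_k$. Then $\mathcal T(0,B)=0$, and (15) gives $\partial_k\mathsf S_{ij}=\partial_j\mathsf S_{ik}$. Since $\mathsf S$ is symmetric, two applications of the Poincaré lemma give $\mathsf S=D^2u$ for a distribution $u$. As $\mathsf S\ge0$, $u$ is a convex function.

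Now let $r\in C_c^\infty$ satisfy $\int r\nabla L\,dx=0$. Each component of $-r\nabla L$ is the divergence of a compactly supported smooth vector field. Take these fields as the rows of a matrix, and let $B$ be its symmetric part. Then $\mathcal T(r,B)=0$, and (15) reads

$$\int Fr\,dx=\int r\,dm+\int r\,\nabla L\cdot\nabla u\,dx .$$

The distribution $F-m-\nabla L\cdot\nabla u$ thus vanishes on the common kernel of the $d$ functionals $r\mapsto\int r\,\partial_jL$. It therefore equals $\xi\cdot\nabla L$ for some $\xi\in\mathbb R^d$. Replacing $u$ by $u+\xi\cdot x$ gives (14).

**Step 3.** *Growth.* Let $h(x)=|x|$, or $h(x)=\log|x|$ if $F$ is bounded. By (3) and (14), for $K$ large we have $\nabla L\cdot\nabla(u-Kh)\le0$ a.e. in $\{|x|>R_0\}$.

In this region $u-Kh$ is therefore nondecreasing along almost every orbit of $\dot x=-\nabla L(x)$, and by continuity along every orbit. Each such orbit reaches the sphere $|x|=R_0$. Hence $u\le Kh+C$ for $|x|\ge R_0$. A convex function with a linear upper bound is Lipschitz, and one with a logarithmic upper bound is constant. ∎

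### 4.2 Proof of Theorem 1.3

Since steady states exist, c) implies a).

To prove that a) implies b), let $\rho$ be a steady state and let $\varphi$ be smooth, convex and Lipschitz. Test the stationary equation with $\varphi(x)\chi(x/R)$, where $\chi\geq0$ is a cut-off equal to $1$ on the unit ball. The terms containing derivatives of $\chi$ are bounded by $C\int_{|x|>R}(1+|x|)\,d\rho$, which tends to zero. Since $Q:D^2\varphi\ge0$, we obtain (5). This inequality passes to $W_1$-limits, because its integrand is continuous and has linear growth.

Assume b). We claim that $\rho$ lies in the $W_1$-closure of $\mathcal E$. If not, we apply the Hahn–Banach theorem for the Kantorovich–Rubinstein norm, whose dual consists of the Lipschitz functions. After adding a constant, we obtain a Lipschitz $F$ with

$$\int F\,d\rho<0\le\int Fr\,dx\qquad\forall r\in\mathcal E. \tag{16}$$

Let $u$ be given by Lemma 4.1, and let $u_\delta$ be its mollification at scale $\delta$. Since $u$, $F$ and $\nabla L$ are Lipschitz, (14) yields $\nabla L\cdot\nabla u_\delta\le F+C\delta$ everywhere. Applying (5) to $u_\delta$ and letting $\delta\to0$ gives $\int F\,d\rho\ge0$, which contradicts (16). This proves the claim. Theorem 1.1 iii) and a diagonal argument now give c).

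Finally, let $\rho$ be any probability measure. If it were not in the weak closure of $\mathcal E$, separation in the bounded Lipschitz norm would give (16) with $F$ bounded and Lipschitz. Lemma 4.1 would then give $F\ge0$, a contradiction. We conclude again by Theorem 1.1 iii). ∎

### 4.3 Proof of Proposition 1.4

Let $\rho$ be a steady state with covariance $\mathsf K$. By the moment bound, we may test the stationary equation with linear and quadratic functions. This shows that $\rho$ is centered and that $\lambda\mathsf K=\varepsilon^2\int Q\,d\rho$.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the vectors $\nabla f_i(0)$. These vectors sum to zero, so $\Pi$ has rank at least $d-N+1$. Hence

$$\lambda\sum_{j\ge N}k_j\le\lambda\operatorname{tr}(\Pi\mathsf K)=\frac{\varepsilon^2}N\sum_i\int\big|\Pi(\nabla f_i(x)-\nabla f_i(0))\big|^2d\rho\le\varepsilon^2\Lambda^2\operatorname{tr}\mathsf K.\qquad∎$$

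## 5 Some conclusions and open questions

The low rank and the gradient structure of the matrix (2) impose no restriction that survives passage to the limit. For instance, suppose that a bound on the mean exit time from a bounded smooth domain holds for all two-sample data sets with $\operatorname{tr}Q<s$. By Theorem 1.1, it also holds for every admissible, uniformly elliptic $Q$ with $\sup\operatorname{tr}Q<s$. An estimate that separates SGD from Langevin dynamics must therefore use more information on the individual losses, such as the curvature bound in Proposition 1.4.

**Open Questions.**

i) **The planar case.** The branches of a tree cannot in general be separated in the plane, so Lemma 3.1 does not apply. Which non-Markovian processes are limits of SGD when $d=2$?

ii) **Memory with bounded noise.** Lemma 3.2 uses large noise on thin sets. If the martingale in Theorem 1.2 has a bounded rate of quadratic variation, can $\nabla g_n$ be chosen uniformly bounded?

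iii) **The cost in curvature.** Theorem 1.1 is qualitative. How large must $D^2g$ be, in terms of $d$ and the accuracy, for two samples to reproduce Langevin dynamics?
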